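# A sharp sampling threshold for the asymptotic equivalence of integrated and direct observations of a reversible periodic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators for second-order diffusions use difference quotients of the integrated process in place of the hidden diffusion. We determine when these quotients are as informative as the hidden values. The diffusion is scalar, has periodic coefficients, and is stationary and reversible modulo its period. Its invariant density and the reciprocal of its diffusion coefficient are both unknown, bounded below, and bounded in $C^2$ and in the Sobolev space $H^s$, with $s>2$. For $n$ observations at a step $n^{-4/5}\le\Delta\le n^{-\gamma}$, where $\gamma>0$ is arbitrary, the two samples are asymptotically equivalent in Le Cam's sense if and only if $n\Delta^{(4s+2)/5}\to0$. Equivalence thus extends beyond the classical condition $n\Delta^2\to0$. Below the threshold, one parameter-free bijection converts the integrated sample into the direct sample, up to a vanishing total variation error. If $n\Delta^{(4s+2)/5}\to\infty$, the deficiency of the integrated sample tends to its largest possible value.

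**Keywords:** second-order diffusion process; integrated diffusion; asymptotic equivalence; Le Cam deficiency; transition density

**Mathematics Subject Classification:** 62B15, 62G20, 62M05

## 1. Introduction

Consider the second-order diffusion

$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1.1}$$

where $W$ is a standard Brownian motion and the functions $\mu$ and $\sigma$ are unknown. Only $Y$ is recorded, at times $0,\Delta,\dots,n\Delta$. The data amount to the local means

$$\tilde X_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta}=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}X_t\,dt,\qquad 1\le i\le n.$$

Such data arise when positions are measured instead of velocities, or integrated variance instead of spot variance.

Most work on (1.1) takes a procedure designed for the direct sample $(X_{i\Delta})$ and adapts it to $(\tilde X_i)$. Adaptation is needed because the local means are not Markov, and their increments have asymptotically only two thirds of the correct variance. Gloter [1, 2] constructed corrected parametric estimators. Nicolau [3] and Comte et al. [4] treated the coefficients nonparametrically, and Ji and Zhu [5] obtained uniform rates.

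For the transition density, Li et al. [6] proposed a kernel estimator, and Li and Wang [7] studied its strong consistency. The bandwidth in [7] is much larger than $\sqrt\Delta$, so the error $\tilde X_i-X_{i\Delta}$ is smoothed away. But $\sqrt\Delta$ is also the width of the one-step transition density. This raises a question that no single estimator can settle: when can everything that is possible with the direct sample also be done with the integrated one?

The closest published result is that of Gloter and Gobet [8]. For a parametric diffusion coefficient on a fixed time interval, they proved that both samples are locally asymptotically mixed normal with the same information. Fukasawa and Ogihara [9] extended this to several dimensions. These results concern shrinking neighbourhoods of a finite-dimensional parameter. Global nonparametric equivalence is known between diffusions and Euler schemes when $\sigma$ is known [10, 11], and for noisy observations with a deterministic, time-dependent volatility [12].

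We answer the question for reversible periodic diffusions of smoothness $s>2$, with both coefficients unknown and $n^{-4/5}\le\Delta\le n^{-\gamma}$. The necessary and sufficient condition is $n\Delta^{(4s+2)/5}\to0$.

For sufficiency, we deform one sampling scheme into the other and follow the deformation by a flow, as in Moser [13]. Errors are bounded by integration by parts, as in [8], and the parameter is localized by sample splitting, as in [14]. The natural velocity field depends too strongly on $\sigma'$ for a plug-in estimate to reach the threshold. It is well known that antisymmetric matrix fields generate measure-preserving flows; see, for example, [15]. Our main step is to construct one that cancels this dependence.

For necessity, we compute the first term at which the two Fisher informations differ and accumulate it over many frequencies. The role of the dimension in such comparisons goes back to Le Cam [16]. We approximate posteriors by means of a logarithmic Sobolev inequality, a device also used in [17].

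Section 2 gives the assumptions and Section 3 the results. Section 4 contains the lemmas and proofs, and Section 5 concludes.

## 2. Assumptions

**Assumption 1.** *The functions $\sigma$ and $p$ are positive and $1$-periodic, $\int_0^1p=1$, and $\mu=(\sigma^2p)'/(2p)$. The variable $X_0$ is independent of $W$ and has density $p$ on $[0,1)$, and $Y_0=0$.*

**Assumption 2.** *Put $f=1/\sigma$ and $\theta=(f,p)$. For fixed $s>2$ and $C_0>1$, the parameter set $\Theta$ consists of all $\theta$ whose two components are at least $1/C_0$ and have $C^2$ and periodic $H^s$ norms at most $C_0$. Both norms of the function $1$ are equal to $1$.*

**Assumption 3.** *For some $\gamma>0$, the step $\Delta=\Delta_n$ satisfies $n^{-4/5}\le\Delta\le n^{-\gamma}$.*

**Remark 2.1.** The process $X$ is real-valued, and $X$ modulo $1$ is stationary and reversible. The formula for $\mu$ is the one satisfied by every ergodic diffusion on the line. Periodicity replaces the tail conditions of [3, 7]. The $C^2$ bound follows from the Sobolev bound, up to a constant, when $s>5/2$.

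Let $P^X_\theta$ and $P^Y_\theta$ be the laws of $(X_{i\Delta})_{1\le i\le n}$ and $(\tilde X_i)_{1\le i\le n}$. With $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$, define the deficiency

$$\delta_n(Y,X)=\inf_{\mathsf M}\sup_{\theta\in\Theta}\|\mathsf MP^Y_\theta-P^X_\theta\|_{TV}\in[0,1],$$

where $\mathsf M$ ranges over Markov kernels. Define $\delta_n(X,Y)$ symmetrically. The samples are *asymptotically equivalent* if both deficiencies tend to zero.

## 3. Main results

**Theorem 3.1.** *Under Assumptions 1–3, suppose that $\Delta n^{5/(4s+2)}\le1$. There is a Borel bijection $\Psi_n$ of $\mathbb R^n$, depending only on $n,\Delta,s,C_0$, such that*

$$\sup_{\theta\in\Theta}\|P^Y_\theta\circ\Psi_n^{-1}-P^X_\theta\|_{TV}\le C\big(\Delta n^{5/(4s+2)}+n^{-c}\big),$$

*where $C,c>0$ depend only on $s$ and $C_0$. The same bound holds for both deficiencies.*

**Theorem 3.2.** *Under Assumptions 1–3, there is $c=c(s,C_0)>0$ such that*

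$$\delta_n(Y,X)\ge2\Phi\big(c\,\Delta n^{5/(4s+2)}\big)-1-o(1),$$

*where $\Phi$ is the standard normal distribution function.*

Together, the theorems give the threshold.

**Corollary 3.1.** *Under Assumptions 1–3, the integrated and direct samples are asymptotically equivalent if and only if*

$$n\Delta^{(4s+2)/5}\to0.\tag{3.1}$$

*If $n\Delta^{(4s+2)/5}\to\infty$, then $\delta_n(Y,X)\to1$.*

**Remark 3.1.** The exponent can be understood as follows. About $K=n^{1/(2s+1)}$ Fourier coefficients of $\sigma$ can be estimated. At frequency $k$, integration loses a fraction of order $\Delta k^2$ of the information (Lemma 4.8). These losses add in squares, giving $(\sum_{k\le K}\Delta^2k^4)^{1/2}\asymp\Delta K^{5/2}$. Details finer than $\sqrt\Delta$ are already irrelevant when $n\Delta^s\to0$ (Lemma 4.2), which is weaker than (3.1). So equivalence fails before spatial resolution becomes an obstacle.

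**Remark 3.2.** Suppose that Assumptions 1–3 and (3.1) hold. Any statistic computed from $\Psi_n(\tilde X)$ then has, up to $o(1)$ in total variation, the law it would have under direct observation. This includes the kernel transition density estimator of [6, 7] with any bandwidth, even one smaller than $\sqrt\Delta$. For uniformly bounded losses, the minimax risks of the two samples differ by $o(1)$.

**Remark 3.3.** The exponent in (3.1) exceeds $2$ and is unbounded in $s$. For $s=3$ the condition is $n\Delta^{14/5}\to0$, and for $s=7$ it is $n\Delta^6\to0$. Theorem 3.2 also shows that equality of the leading-order information, found parametrically in [8], does not imply nonparametric equivalence.

## 4. Lemmas and proofs

### 4.1. Lemmas

Put $\varepsilon=\sqrt\Delta$, $T=n\Delta$, $K=n^{1/(2s+1)}$, $\ell=\log n$ and $\langle x\rangle=1+|x|$, and let $n$ be large. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. *Negligible* means $O(n^{-N})$ with $N$ as large as we wish.

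**Rescaling.** Replace $X_t$ by $X_{\Delta t}/\varepsilon$ and $\theta(x)$ by $\theta(\varepsilon x)$. The step is now $1$, the period is $1/\varepsilon$, and the invariant density on the circle is $\varepsilon p$. We write $\|\cdot\|$ for the root mean square over a period.

We regard samples as points of the cylinder $\mathbb R^n/\varepsilon^{-1}\mathbb Z(1,\dots,1)$. This costs $O(\varepsilon)$ in total variation, because the first observation lies in $[0,1/\varepsilon)$ with probability $1-O(\varepsilon)$. By stationarity, the direct sample may then be taken to be $(X_{i-1/2})$.

Call $\theta$ *regular* if its components are trigonometric polynomials with angular frequencies in $[-1,1]$, lie between $c$ and $C$, and satisfy $|\theta'|\le C\varepsilon$ and $|\theta''|\le C\varepsilon^2$. For a trigonometric polynomial $\varphi$ with such frequencies, put $\varphi^*=|\varphi|*\langle\cdot\rangle^{-2}$. Each $\varphi^{(k)}$ is the convolution of $\varphi$ with a fixed Schwartz function, so

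$$|\varphi^{(k)}(x+y)|+(\varphi^{(k)})^*(x+y)\le C_k\langle y\rangle^2\varphi^*(x).\tag{4.1}$$

In particular, all higher derivatives of a regular parameter are $O(\varepsilon^2)$. Parameters are regular from now on, except in Lemma 4.2.

**The law of the path.** Let $\Gamma'=f$, $g=\Gamma^{-1}$ and $B=\Gamma(X)$. Then $dB=b(X)dt+dW$ with $b=\frac12\sigma(\log p\sigma)'=O(\varepsilon)$. Put $U=\frac12(b^2+\sigma b')=O(\varepsilon^2)$. By Girsanov's theorem and Itô's formula, $B$ has density

$$e^{-\mathcal V}=\varepsilon\sqrt{(p\sigma)(X_0)(p\sigma)(X_n)}\,\exp\Big(-\int_0^nU(X_t)dt\Big)\tag{4.2}$$

relative to Brownian motion started from Lebesgue measure on a period. The same formula holds on every time interval. It implies the following mixing property.

**(M)** After any time of at least $\varepsilon^{-2}$, the transition density on the circle lies between $c$ and $C$ times the invariant density.

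**Interpolation.** For $\tau\in[0,1]$, let

$$\nu_i=(1-\tau)\delta_{i-1/2}+\tau\,\mathrm{Leb}|_{[i-1,i]},\qquad V_i=\nu_i(B).$$

A dot denotes $\partial_\tau$ with the path held fixed. Under the Brownian reference measure, the increments of $V$ have variance $1-2\kappa$, lag-one covariance $\kappa=\tau/4-\tau^2/12\le1/6$, and no other correlation. Hence $V$ has density proportional to $e^{-V^\top\Lambda V/2}$, where

$$\Lambda=A(I-\kappa A)^{-1},\qquad z^\top Az=\sum_i(z_{i+1}-z_i)^2.$$

Gaussian regression gives $B=\sum_jV_jh_j+\beta$, with $\sum_jh_j=1$ and $\nu_i(h_j)=\delta_{ij}$. Under the reference measure, $\beta$ is independent of $V$ and has a centred Gaussian law $\mathbb G$ with covariance $\mathcal C$. Since $4\kappa\le 2/3$, the inverse covariance of the increments is a geometric series in a tridiagonal matrix. So $\Lambda_{ij}$, $h_j(t)$ and $\mathcal C(t,t')$ decay exponentially off the diagonal. Also $\Lambda_{jj}\ge1$.

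Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$Z_i=\zeta_i+\chi(\varepsilon Q_i)\,\nu_i\big(g(B)-\zeta_i\big),\qquad\zeta_i=g(V_i),\qquad Q_i=\nu_i\big((B-V_i)^2\big).\tag{4.3}$$

Outside a negligible event, $Z$ is the direct sample when $\tau=0$ and the integrated sample when $\tau=1$. We may therefore work with $Z$.

Taylor's formula gives $|Z_i-\zeta_i|\le C$. The derivatives of $Z_i-\zeta_i$ in $V$ of orders one, two and three are $O(\sqrt\varepsilon)$, $O(\varepsilon)$ and $O(\varepsilon)$, with exponential decay away from $i$. Thus $V\mapsto Z$ is a diffeomorphism for each $\beta$. By the Neumann series, its inverse has derivatives of sizes $O(1)$, $O(\varepsilon)$ and $O(\varepsilon)$, again with exponential decay. The density of $(Z,\beta)$ relative to $dz\otimes\mathbb G$ is $e^{-H}$, where

$$H=\tfrac12V^\top\Lambda V+\mathcal V-\log\det(\partial V/\partial z)+\text{const}.\tag{4.4}$$

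Write $\partial_i=\partial/\partial z_i$, $d=\Lambda z$ and $\nabla^*u=\sum_i(u_i\partial_iH-\partial_iu_i)$. Put

$$\Omega_i=1+\sum_j\langle j-i\rangle^{-2}\Big(|z_{j+1}-z_j|+\sup_{[j-1,j]}|\beta|\Big),\qquad\Omega=\max_i\Omega_i.$$

By reversibility and boundedness of the drift, $\Omega_i$ has uniformly sub-Gaussian tails given the value of $X$ at any one time. So $\Omega\le\ell$ outside a negligible event. Moreover, for periodic $\eta\ge0$ with $\eta(x+y)\le C\langle y\rangle^C\eta(x)$,

$$E[\eta(Z_i)^2\Omega_i^C]\le C\|\eta\|^2.\tag{4.5}$$

**Orders of magnitude.** We need to control remainders together with their dependence on the parameter. For regular $\theta_0$ and $\theta$, write $\bar\theta=(\bar f,\bar p)=\theta-\theta_0$ and $\theta_\lambda=\theta_0+\lambda\bar\theta$, $0\le\lambda\le1$. For $m=0,1,2$, set

$$\eta_m=\sum_{k=0}^m\varepsilon^{m-k}(\bar f^{(k)})^*+(\bar p''')^*+\varepsilon(\bar p'')^*+\varepsilon^2\bar p^*.$$

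A *derivative at site $j$* is either $\partial_j$ or the $\beta$-derivative in a direction $y-\sum_l\nu_l(y)h_l$, where $y$ is continuous, supported in $[j-1,j+1]$ and bounded by $1$.

An array $G_i(z,\beta;\lambda)$, possibly with further site indices, belongs to $\mathcal O_m$ if every product $\partial$ of such derivatives satisfies

$$|\partial G_i|\le C(\varepsilon^m+\varepsilon_i)\Omega_i^C\rho^D,\qquad|\partial\partial_\lambda G_i|\le C(\eta_m(z_i)+\varepsilon_i)\Omega_i^C\rho^D.\tag{4.6}$$

Here $D$ is the diameter of the set of sites involved, and $\varepsilon_i=\varepsilon\rho^{\min(i,n-i)}$ allows for the two ends of the sample. The constants may depend on the order of $\partial$.

The following rules come from (4.1), the inequalities $\varepsilon\eta_m\le\eta_{m+1}\le C\eta_m$, and $\Omega_j\le\langle i-j\rangle^2\Omega_i$.

- **(a)** The classes decrease with $m$. A product of arrays in $\mathcal O_m$ and $\mathcal O_{m'}$ sharing an index lies in $\mathcal O_{\min(m+m',2)}$. Summing over an index preserves the class if one index remains.
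- **(b)** If $G\in\mathcal O_0$, then $f^{(m)}(z_i+G_i)$ and $\sigma^{(m)}(z_i+G_i)$ lie in $\mathcal O_m$, and $U'(z_i+G_i)\in\mathcal O_2$. For the last claim, note that $U'$ is a combination of $\theta'''$, $\theta''\theta'$ and $(\theta')^3$ with coefficients smooth in $\theta$.
- **(c)** An array in these classes that depends on $z$ alone changes by a negligible multiple of $\Omega^C$ when the increments farther than $\ell^2$ from $i$ are set to zero.

A *form of degree $k$* is an array $q_i(z)$ of homogeneous polynomials of degree $k$ in the increments of $z$, whose coefficients are free of $\theta$ and bounded by $C\rho^D$. Let $[q_i]$ be the Brownian expectation of $q_i(V)$. It vanishes for odd $k$, and $[d_i^2]=\Lambda_{ii}$.

**Lemma 4.1.** *Let $u=(u_i)_{i\in J}$ be a function of $(z,\beta)$ that is $C^1$ in $z$, with $u$ and $\nabla u$ of polynomial growth. Let $\alpha\ge0$ be a bounded function of $(z_i)_{i\notin J}$. For smooth compactly supported $\phi$ with $|\phi|\le1$,*

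$$|E[\alpha\,u\cdot\nabla\phi(Z)]|\le C\sqrt{E\alpha\;E[\alpha\mathcal N(u)]},\qquad\mathcal N(u)=(1+\varepsilon\Omega)\sum_{i\in J}u_i^2+\sum_{i,j\in J}(\partial_ju_i)^2.$$

*This remains true if $g$ in (4.3) is changed by a periodic function, provided that the new $g$ is $C^3$, $c\le g'\le C$ and $|g''|+|g'''|\le C\varepsilon$.*

**Lemma 4.2.** *Fix an even Schwartz function $\varrho$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near zero. For $\theta\in\Theta$, the parameter $\theta^\circ=\theta*\varrho$ is regular. Replacing $\theta$ by $\theta^\circ$ changes the law of either sample by at most $C\sqrt{n\Delta^s}$ in total variation.*

**Lemma 4.3.** *Fix $N\ge2$. For $G\in\mathcal O_m$ there is $G^\flat\in\mathcal O_m$, a function of $z$ and the parameter only, such that*

$$E[G\mid Z]=G^\flat(Z)+E[G^\sharp\mid Z],$$

*where $G^\sharp$ and its $z$-derivatives are $O(\varepsilon^N\Omega^C)$. Put $v^\theta=\dot Z^\flat$ and $S^\theta=(\nabla H)^\flat$. There are forms $q^k,\tilde q^k$ of degree $k\in\{0,2\}$ such that*

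$$\begin{aligned}v_i^\theta&=\sum_j\dot\nu_i(h_j)z_j+\sum_{k\in\{0,2\}}(\sigma^{1-k}\sigma')(z_i)\,q_i^k+\mathcal O_2,\\S_i^\theta&=f(z_i)^2d_i+\sum_{k\in\{0,2\}}(\sigma^{-1-k}\sigma')(z_i)\,\tilde q_i^k+\mathcal O_2.\end{aligned}\tag{4.7}$$

Since $\varepsilon$ decays polynomially in $n$, we can and do take $N$ so large that all terms involving $G^\sharp$ are negligible.

**Lemma 4.4.** *For a form $q$ of degree $k$, we have on the circle*

$$E[q_j(Z);Z_j\in dx]=\varepsilon\big([q_j]\,p\sigma^k+r_j\big)(x)\,dx,$$

*where $|r_j|\le C\varepsilon$, $|r_j'|\le C\varepsilon^2$ and $|\partial_\lambda r_j|\le C((\bar\theta')^*+\varepsilon\bar\theta^*)$.*

**Lemma 4.5.** *Fix $x$ on the circle, $m\ge1$ and $1\le w\le1/\varepsilon$. Put $\Upsilon(y)=\langle\operatorname{dist}(x,y)/w\rangle^{-3}$. Let $G_j$ be a function of the stationary circle-valued path on $[j-m,j+m]$ with*

$$E[G_j^2\mid X_{j-m}]\le a^2\Upsilon(X_{j-m}),\qquad|E[G_j\mid X_{j-m}]|\le\frac aw\Upsilon(X_{j-m}),\qquad|EG_j|\le a'.$$

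*Then $\operatorname{Var}\sum_{j\le n}G_j\le Cn\big(ma^2\varepsilon w+(a'/\varepsilon)^2\big)$.*

The next two lemmas assume the hypotheses of Theorem 3.1. Because $s>2$, these give

$$\varepsilon K+K/T+K^3/(n\varepsilon)\le Cn^{-c}.\tag{4.8}$$

Let $\Theta_n$ be any finite subset of $\{\theta^\circ:\theta\in\Theta\}$, and put $R(\theta,\theta_0)=1+K^s(\|\bar f\|+\|\bar p'\|)$. Let $J$ be the first or second half of the indices, and let $J'$ be the quarter at the opposite end.

**Lemma 4.6.** *There are smooth weights $\alpha_\vartheta\ge0$, $\vartheta\in\Theta_n$, which sum to $1$, depend only on $\tau$ and $(z_j)_{j\in J'}$, and satisfy*

$$\sum_\vartheta E_\theta[\alpha_\vartheta]\,R(\theta,\vartheta)^2\le C\qquad(\theta\in\Theta_n).$$

**Lemma 4.7.** *For each $\theta_0\in\Theta_n$ there is a smooth antisymmetric matrix $\Pi^{\theta_0}(z)$, indexed by $J\times J$, with the following property. For every $\theta\in\Theta_n$, the field on $J$*

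$$u=v^\theta-v^{\theta_0}-\Pi^{\theta_0}(S^\theta-S^{\theta_0})$$

*satisfies $\sqrt{E_\theta\mathcal N(u)}\le CR(\theta,\theta_0)^2(\Delta K^{5/2}+n^{-c})$.*

**Lemma 4.8.** *Let $f=p=1$, $\tau\in\{0,1\}$ and $\omega\in2\pi\varepsilon\mathbb Z\cap(0,1]$. For $u_i=\omega^{-1}E[\nu_i(e^{\mathrm i\omega B})\mid V]$,*

$$E|\nabla^*u|^2=n\big(2+\iota_\tau\omega^2+O(\omega^4)\big)+O(1),\qquad\iota_0=-\frac14,\qquad\iota_1=\frac{\sqrt3}{75}-\frac9{20}<\iota_0.$$

### 4.2. Proofs

**The proof of Lemma 4.1.** Condition on $\beta$ and on the coordinates outside $J$. Integration by parts gives $E[\alpha u\cdot\nabla\phi]=E[\alpha\phi\nabla^*u]$ and

$$E[\alpha(\nabla^*u)^2]=E\Big[\alpha\sum_{i,j\in J}\big(u_iu_j\partial_i\partial_jH+\partial_iu_j\,\partial_ju_i\big)\Big].$$

The derivative bounds preceding (4.4) use only the stated properties of $g$. With $|(\Lambda V)_j|\le C\Omega$, they bound the absolute row sums of $\nabla^2H$ by $C(1+\varepsilon\Omega)$. Apply the Cauchy–Schwarz inequality. ∎

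**The proof of Lemma 4.2.** Regularity follows from the $C^2$ bound. Take $\Gamma^\circ=\Gamma*\varrho$. By Parseval's identity,

$$\|\Gamma-\Gamma^\circ\|+\|\theta-\theta^\circ\|+\|(\theta-\theta^\circ)'\|\le C\varepsilon^s.$$

The two processes $B$ live on the same circle. On it, $g-g^\circ$, its derivative, and the difference of the drifts all have root mean square $O(\varepsilon^s)$. The initial laws differ by $O(\varepsilon^s)$ in total variation. By Girsanov's theorem and Pinsker's inequality, changing the law of $B$ costs $C\sqrt n\,\varepsilon^s$.

Now use $g_\lambda=(1-\lambda)g+\lambda g^\circ$ in (4.3). Then $\partial_\lambda Z_i$ is an average of values of $g^\circ-g$ at $V_i$ and at points $B_t$. By (4.2), these variables have densities at most $C\varepsilon$ on the circle. Hence $E\mathcal N(\partial_\lambda Z)\le Cn\varepsilon^{2s}$. Apply Lemma 4.1 to $\partial_\lambda E\phi(Z)$ and integrate over $\lambda$. ∎

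**The proof of Lemma 4.3.** First use $(\zeta,\beta)$ as variables. Define $e(x,y)$ by $\int_x^{x+e}f=y$. Then

$$V_j-V_i=\int_{\zeta_i}^{\zeta_j}f,\qquad B_t-V_i=\sum_j(V_j-V_i)h_j(t)+\beta_t,\qquad X_t=\zeta_i+e(\zeta_i,B_t-V_i).$$

These formulas involve $f$ only near the path. Since $\partial_ye=\sigma(x+e)$ and $\partial_\lambda e=-\sigma(x+e)\int_x^{x+e}\bar f$, both $B_t-V_i$ and $X_t-\zeta_i$ lie in $\mathcal O_0$ for $t\in[i-1,i]$. Taylor's formula and rule (b) give

$$X_t-\zeta_i=\sigma(\zeta_i)(B_t-V_i)+\tfrac12(\sigma\sigma')(\zeta_i)(B_t-V_i)^2+\mathcal O_2.$$

The arrays $1-\chi(\varepsilon Q_i)$ and $\chi'(\varepsilon Q_i)$ vanish unless $\varepsilon Q_i\ge1$, so they lie in $\mathcal O_2$. Thus $Z_i-\zeta_i=\frac12(\sigma\sigma')(\zeta_i)Q_i+\mathcal O_2$.

Implicit differentiation writes each derivative of $\zeta-z$ as a finite sum of contractions of derivatives of this $\mathcal O_1$ array with the inverse Jacobian. Hence $\zeta-z\in\mathcal O_1$ in the variables $(z,\beta)$, and the change of variables preserves each class.

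Let $\mathcal P$ denote any even polynomial of degree at most two in $\beta$ and the variables $f(z_i)(z_{j+1}-z_j)$, with coefficients that are free of $\theta$ and decay exponentially away from $i$. Freezing $f,\sigma,\sigma'$ at $z_i$, we obtain

$$\begin{gathered}\zeta_i=z_i+\sigma\sigma'\mathcal P+\mathcal O_2,\qquad(\Lambda V)_i=fd_i+\sigma'\mathcal P+\mathcal O_2,\\\dot Z_i=\sum_j\dot\nu_i(h_j)z_j+\sigma\dot\nu_i(\beta)+\sigma\sigma'\mathcal P+\mathcal O_2.\end{gathered}$$

Next apply a first derivative $\partial$ to the three terms of (4.4). The first gives $\sum_j(\Lambda V)_jf(\zeta_j)\partial\zeta_j$. The second involves only $U'$ and, at the two ends, $b$, so it lies in $\mathcal O_2$. The log-determinant has derivative $\sum_j\{(f'/f)(\zeta_j)\partial\zeta_j+\partial\partial_j\zeta_j\}+\mathcal O_2$. Therefore, with $D_y$ a $\beta$-derivative at site $i$,

$$\partial_iH=f^2d_i+f\sigma'\mathcal P+\mathcal O_2,\qquad D_yH=\sigma'\mathcal P+\mathcal O_2.\tag{4.9}$$

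Let $P_rF(\beta)=\int F(r\beta+\sqrt{1-r^2}\,\beta')\,\mathbb G(d\beta')$. The Gaussian covariance identity [18] states that

$$\operatorname{Cov}_{\mathbb G}(F,G)=\int_0^1\mathbb G\big(\langle DF,P_rDG\rangle_{\mathcal C}\big)\,dr,$$

where the bracket contracts the two $\beta$-derivatives with $\mathcal C$. Taking $F=e^{-H}$ gives

$$E[G\mid Z]=\mathbb G(G)+E[\mathcal RG\mid Z],\qquad\mathcal RG=-\int_0^1\langle DH,P_rDG\rangle_{\mathcal C}\,dr.$$

Averaging by $P_r$ preserves (4.6). A partition of unity in time splits the contraction into derivatives at sites. By (4.9) and rule (a), $\mathcal R$ maps $\mathcal O_m$ into $\mathcal O_{\min(m+1,2)}$, and each application gains a factor $\varepsilon$ in the first bound of (4.6). Take

$$G^\flat=\sum_{k<N}\mathbb G(\mathcal R^kG),\qquad G^\sharp=\mathcal R^NG.$$

Finally, $\mathcal R\dot Z_i=\sigma\sigma'\mathcal P+\mathcal O_2$, while $\mathcal R\partial_iH$ and all higher iterates lie in $\mathcal O_2$. Integration over $\beta$ removes the terms linear in $\beta$ and gives (4.7). ∎

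**The proof of Lemma 4.4.** Consider one monomial, and apply (4.2) on a window of length $m$ containing its increments and the cell $[j-1,j]$. Parametrize the path by its shape $B-V_j$, which is Brownian under the reference measure, and by $x=Z_j$. For a fixed shape, $dx/dV_j$ is an average of values of $\sigma$.

The required density is $\varepsilon$ times the expectation, over shapes, of the product of four factors. These are the monomial, the square root in (4.2), the exponential in (4.2), and $dV_j/dx$. Freezing the coefficients at $x$ replaces them by $\sigma(x)^k$ times the monomial in $V$, $(p\sigma)(x)$, $1$ and $f(x)$, respectively. This gives the main term.

By Taylor's formula, every error term contains a factor $\theta'$ or $\theta''$, evaluated within a constant times the path's oscillation from $x$. Its other factors are polynomially bounded in $m$ and the oscillation, apart from a factor $e^{C\varepsilon^2m}$. A $\lambda$-derivative falling on $\theta'$ or $\theta''$ gives $(\bar\theta')^*$, by (4.1). One falling elsewhere gives $\varepsilon\bar\theta^*$.

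This proves the bounds on $r_j$ and $\partial_\lambda r_j$ with constant $Cm^Ce^{C\varepsilon^2m}$, which is summable against the coefficients of the form. By translation covariance, $r_j'$ is the derivative in the direction $\bar\theta=\theta'$, so it is $O(\varepsilon^2)$. ∎

**The proof of Lemma 4.5.** Let $\varphi_j(X_{j-m})=E[G_j\mid X_{j-m}]$. The variables $G_j-\varphi_j(X_{j-m})$ are uncorrelated at lags above $2m$. Their sum has variance at most $Cnma^2\varepsilon w$.

For the rest, use the spectral argument of Kipnis and Varadhan [19]. The matrix $(e^{-\lambda|j-l|})$ has norm at most $1+2/\lambda$. Expanding in eigenfunctions of the generator $\mathcal L$, with $\tilde\varphi_j=\varphi_j-EG_j$, gives

$$\operatorname{Var}\sum_j\varphi_j(X_{j-m})\le\sum_j\big\langle\tilde\varphi_j,(I+2(-\mathcal L)^{-1})\tilde\varphi_j\big\rangle_{L^2(\varepsilon p)}.$$

Let $F_j$ be the periodic primitive of $p\tilde\varphi_j$ that vanishes at the point opposite $x$. Integration by parts in the variational formula for $(-\mathcal L)^{-1}$ bounds the $j$th term by $C(\|\varphi_j\|^2+\|F_j\|^2)$. Integrating from that point in either direction gives

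$$|F_j(y)|\le Ca\langle\operatorname{dist}(x,y)/w\rangle^{-2}+Ca'/\varepsilon.$$

The claim follows. ∎

**The proof of Lemma 4.6.** Fix a smooth even probability density $\psi$ supported in $[-1,1]$. Put $w=1/(\varepsilon K)$, and let $\psi_w=w^{-1}\psi(\cdot/w)$, periodized. Let $\operatorname{av}$ denote the average over $j$ with $j,j+1\in J'$. Define

$$\hat p(x)=\varepsilon^{-1}\operatorname{av}\psi_w(x-Z_j),\qquad\hat r_\vartheta(x)=\varepsilon^{-1}\operatorname{av}\psi_w(x-Z_j)\Big\{\frac{(Z_{j+1}-Z_j)^2}{1-2\kappa}-\sigma_\vartheta^2(Z_j)\Big\},$$

$$D(\vartheta)^2=\|\hat r_\vartheta-E_\vartheta\hat r_\vartheta\|^2+\|(\hat p-E_\vartheta\hat p)'\|^2.$$

Take $\alpha_\vartheta\propto\exp(-N'D(\vartheta)^2)$, with $N'=K^{2s}\log(2|\Theta_n|)$. Then $\sum_\vartheta\alpha_\vartheta D(\vartheta)^2\le D(\theta)^2+K^{-2s}$.

Under $\theta$, apply Lemma 4.5 with $m=1$ to the summands of $\hat r_\theta(x)$ and $\hat p'(x)$. Given $X_{j-1}=y$, the increment $Z_{j+1}-Z_j$ is an $N(0,(1-2\kappa)\sigma^2(y))$ variable plus an error $O(\varepsilon)$ in every $L^q$. Freezing the kernel at $y$ costs a factor $O(1/w)$. We may thus take $a=CK$, and Lemma 4.4 allows $a'=C\varepsilon$. Hence

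$$E_\theta D(\theta)^2\le CK/n=CK^{-2s}.$$

Next, $c\le\hat p\le C$ everywhere outside a negligible event. To see this, cut the path into blocks of length $\lceil\varepsilon^{-2}\rceil$. By (M), they form a chain with bounded mixing time. The block averages are at most $CK$ and have variance at most $CK$.

Bernstein's inequality for such chains [20] bounds the probability of a deviation $y$, for an average of $N$ terms with bound $b$ and variance $v$, by $2\exp(-cNy^2/(v+by))$. Here it gives $2e^{-cT/K}$ for a fixed deviation. A union bound over a polynomial grid proves the claim, since $|\hat p'|\le CK$. Outside this event we use $R\le CK^s$.

On the event, put $\bar\theta=\theta-\vartheta$ and $\varphi=\sigma_\theta^2-\sigma_\vartheta^2$. Comparing $\varphi(Z_j)$ with $\varphi(x)$ gives $\|\hat r_\vartheta-\hat r_\theta\|\ge c\|\varphi\|-Cw\|\varphi'\|$. By Lemma 4.4,

$$\|E_\vartheta\hat r_\vartheta-E_\theta\hat r_\theta\|+w\|(E_\theta\hat p-E_\vartheta\hat p-\psi_w*\bar p)'\|\le C(\|\bar\theta'\|+\varepsilon\|\bar\theta\|).$$

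Since $\bar p$ has mean zero, $\varepsilon\|\bar p\|\le\|\bar p'\|$. Absorbing small terms, we obtain

$$\begin{aligned}\|\bar f\|&\le C\big(D(\theta)+D(\vartheta)+w\|\bar f'\|+\|\bar p'\|\big),\\\|\bar p'\|&\le C\big(D(\theta)+D(\vartheta)+w\|\bar p''\|+w^{-1}\|\bar f\|\big).\end{aligned}$$

For any $\epsilon_0>0$, split the Fourier series at angular frequency $\epsilon_0/w$. The Sobolev bound gives

$$w\|\bar f'\|\le\epsilon_0\|\bar f\|+C_{\epsilon_0}K^{-s},\qquad w\|\bar p''\|\le\epsilon_0\|\bar p'\|+C_{\epsilon_0}K^{-s}.$$

Take $\epsilon_0$ small. As $w\to\infty$, we conclude that $R(\theta,\vartheta)\le C+CK^s(D(\theta)+D(\vartheta))$. Square and average. ∎

**The proof of Lemma 4.7.** Write $R=R(\theta,\theta_0)$. Split Fourier series at angular frequency $\varepsilon K$. The Sobolev bound and the restriction of frequencies to $[-1,1]$ give

$$\begin{gathered}\|\eta_0\|\le CRK^{-s},\qquad\|\eta_1\|\le CR\varepsilon K^{1-s},\qquad\|\eta_2\|\le CR(\varepsilon^2K^{2-s}+\varepsilon K^{-s}),\\\|\bar f\|_\infty\le CRK^{1/2-s},\qquad\|\bar\theta\|_\infty\le CRK^{-s}/\varepsilon.\end{gathered}\tag{4.10}$$

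*Construction.* Let $\psi$ be as above, periodized, and put $\varpi_k=-\sigma_0^{2-k}/(2p_0)$. Define

$$\Pi^{\theta_0}_{ij}=\Xi_{ij}-\Xi_{ji},\qquad\Xi_{ij}=\frac{\psi'(z_i-z_j)}{|J|\varepsilon}\,\frac{d_j}{\Lambda_{jj}}\sum_{k\in\{0,2\}}q_i^k\,\varpi_k(z_j).$$

Set $y=S^\theta-S^{\theta_0}$, $\varphi=f^2-f_0^2$ and $t_k=\sigma^{1-k}\sigma'-\sigma_0^{1-k}\sigma_0'$. Integrating the second bound of (4.6) over $\lambda$ and using (4.7), we get

$$u_i=\sum_{k\in\{0,2\}}\Big\{q_i^k\,(t_k-F_k)(z_i)+\frac{d_i}{\Lambda_{ii}}(\varpi_k\tilde F_k)(z_i)\Big\}+r_i.\tag{4.11}$$

The remainder $r_i$ and its derivatives are bounded by $C(\eta_2(z_i)+\varepsilon_i)\Omega_i^C\rho^D$, and

$$F_k(x)=\frac1{|J|\varepsilon}\sum_{j\in J}\psi'(x-z_j)\frac{\varpi_k(z_j)d_jy_j}{\Lambda_{jj}},\qquad\tilde F_k(x)=\frac1{|J|\varepsilon}\sum_{j\in J}\psi'(z_j-x)q_j^ky_j.$$

*Means.* By (4.7),

$$y_j=\varphi(z_j)d_j+\sum_{k\in\{0,2\}}\varphi_k(z_j)\tilde q_j^k+O\big((\eta_2(z_j)+\varepsilon_j)\Omega_j^C\big),$$

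where $\varphi^{(m)}=O(\eta_m)$, $\varphi_k=O(\eta_1)$ and $\varphi_k'=O(\eta_2)$. Apply Lemma 4.4 to the explicit terms and move the derivative off $\psi$.

The terms containing $\varphi_k$, and all errors from Lemma 4.4, contribute $O(\eta_2)$. By (4.5), the remainder in $y_j$ contributes $O(\eta_2+1/n)$. Since $[d_j^2]=\Lambda_{jj}$ and $[q_j^kd_j]=0$,

$$EF_k=(\varpi_kp\sigma^2\varphi)'+O(\eta_2+1/n),\qquad E\tilde F_k=O(\eta_2+1/n).$$

Here we removed a convolution with $\psi$ at a cost $O(\eta_2)$. The same estimates hold after one derivative in $x$.

Now

$$\varpi_kp\sigma^2\varphi=\frac{p}{2p_0}\,\sigma_0^{-k}(\sigma^2-\sigma_0^2).$$

This differs from a primitive of $t_k$ by $\bar f(\bar fA_1+\bar pA_2)$, with $A_1,A_2$ smooth functions of $(\theta,\theta_0)$. The first two derivatives of this difference are bounded by

$$\tilde\eta=C\big(\|\bar f\|_\infty(\bar p')^*+\|\bar\theta\|_\infty\eta_1\big).$$

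By (4.5) and (4.10), the remainder $r$ and the means of $t_k-F_k$ and $\tilde F_k$ therefore contribute to $E\mathcal N(u)$ at most

$$C\big(n\|\eta_2\|^2+n\|\tilde\eta\|^2+\varepsilon^2+1/n\big)\le CR^4\big(\Delta^2K^5+\Delta K+K^{3-2s}+1/n\big).\tag{4.12}$$

*Fluctuations.* Let $F$ be any of $F_k,\tilde F_k$. Localize its summands by rule (c), and bound directly the $O(\ell^2)$ summands near the ends of the sample. For the others, Lemma 4.5 applies with $w=1$, $m=O(\ell^2)$ and $a=\ell^C\eta_0(x)$. The computation of the means allows $a'=C\varepsilon\eta_1(x)$, up to a negligible term. Thus $F$, $F'$ and $F''$ have variance at most

$$\ell^C\Big(\frac{\eta_0(x)^2}{n\varepsilon}+\frac{\eta_1(x)^2}T+\frac1{n^2}\Big).$$

Integrate over the circle and apply Sobolev's inequality. By (4.10),

$$n\,E\big(\|F-EF\|_\infty^2+\|(F-EF)'\|_\infty^2\big)\le\ell^CR^2\Big(\frac KT+\frac{K^3}{n\varepsilon}\Big).\tag{4.13}$$

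Up to a power of $\ell$, this bounds the contribution of $F-EF$ to $E\mathcal N(u)$, except for derivatives falling inside the sum that defines $F$.

For those derivatives, $\sup_x|\partial_lF(x)|\le C\Omega^C(\eta_0(z_l)+\varepsilon_l)/(n\varepsilon)$. They contribute at most $\ell^C(R^2K/T+1/n)$. Combining this with (4.8), (4.12) and (4.13) proves the lemma. ∎

**The proof of Theorem 3.1.** By Lemma 4.2, smoothing the parameter costs $C\sqrt{n\Delta^s}\le C\Delta K^{5/2}$. The smoothed parameters form a relatively compact subset of a finite-dimensional space, and the density of $Z$ is continuous in the parameter. We may therefore choose a finite $\Theta_n$ that approximates both samples' laws within $1/n$ in total variation. It suffices to consider $\theta\in\Theta_n$.

On each half $J$, define the vector field

$$\mathbf v_\tau=\sum_{\vartheta\in\Theta_n}\alpha_\vartheta\big(v^\vartheta-\Pi^\vartheta S^\vartheta+\operatorname{div}\Pi^\vartheta\big),\qquad(\operatorname{div}\Pi)_i=\sum_j\partial_j\Pi_{ij}.$$

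It does not depend on $\theta$. Let $\phi$ be as in Lemma 4.1. Since $\Pi^\vartheta$ is antisymmetric and $\alpha_\vartheta$ does not involve the coordinates in $J$,

$$E[\alpha_\vartheta\operatorname{div}\Pi^\vartheta\cdot\nabla\phi]=E[\alpha_\vartheta(\Pi^\vartheta\nabla H)\cdot\nabla\phi].$$

By Lemmas 4.3 and 4.1, we may replace $\nabla H$ by $S^\theta$ and $\dot Z$ by $v^\theta$, with negligible total error. The contribution of $J$ to $E[(\dot Z-\mathbf v_\tau)\cdot\nabla\phi]$ is then

$$\sum_\vartheta E[\alpha_\vartheta\,u^\vartheta\cdot\nabla\phi],$$

where $u^\vartheta$ is the field of Lemma 4.7 with $\theta_0=\vartheta$.

Outside a negligible event, $1+\varepsilon\Omega\le2$. By rule (c), the remaining expression in $\mathcal N(u^\vartheta)$ depends, up to a negligible error, only on coordinates within $\ell^2$ of $J$. These errors are uniform in $\vartheta$. The coordinates concerned are at distance at least $n/5\ge\varepsilon^{-2}$ from $J'$. Hence (M) gives

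$$E[\alpha_\vartheta\mathcal N(u^\vartheta)]\le C\,E\alpha_\vartheta\,E\mathcal N(u^\vartheta)+o_\vartheta,$$

with $\sum_\vartheta o_\vartheta$ negligible. Lemmas 4.1, 4.7 and 4.6 now yield

$$\big|E[(\dot Z-\mathbf v_\tau(Z))\cdot\nabla\phi(Z)]\big|\le C(\Delta K^{5/2}+n^{-c}).\tag{4.14}$$

The field is continuous in $\tau$ and smooth in $z$, with derivatives of polynomial growth. Multiply it by a smooth cutoff equal to $1$ on a sufficiently large compact subset of the cylinder. By Lemma 4.1 and dominated convergence, (4.14) remains valid. The field now generates a flow of diffeomorphisms.

Let $\Psi^\tau$ carry time $\tau$ back to time $0$, and put $\phi_\tau=\phi\circ\Psi^\tau$. Then $\partial_\tau\phi_\tau=-\mathbf v_\tau\cdot\nabla\phi_\tau$, so

$$\frac d{d\tau}E\phi_\tau(Z)=E[(\dot Z-\mathbf v_\tau(Z))\cdot\nabla\phi_\tau(Z)].$$

Integrate (4.14) over $\tau$ and take the supremum over $\phi$. This proves the bound for $\Psi^1$ on the cylinder.

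Finally, undo the rescaling and lift $\Psi^1$ to $\mathbb R^n$ by preserving the integer part of the first coordinate. The result is the bijection $\Psi_n$. Its inverse gives the bound for the other deficiency. ∎

**The proof of Lemma 4.8.** Here $Z=V$ and $\nabla^2H=\Lambda$. Put $\mathcal K(t,t')=-\frac12|t-t'|-\mathcal C(t,t')$. We have

$$E[e^{\mathrm i\omega B_t}\mid V]=\exp\Big(\mathrm i\omega\sum_jV_jh_j(t)-\tfrac12\omega^2\mathcal C(t,t)\Big).$$

The second-moment identity in the proof of Lemma 4.1 gives

$$E|\nabla^*u|^2=\sum_{i,j}\iint\big\{\omega^{-2}\Lambda_{ij}+h_j(t)h_i(t')\big\}e^{\omega^2\mathcal K(t,t')}\,\nu_i(dt)\,\nu_j(dt').$$

Expand the exponential. The $\omega^{-2}$ term vanishes, the constant term is $2n-1$, and the remainder after order $\omega^2$ is $O(n\omega^4)$. By the geometric series, all kernels agree with their whole-line versions up to errors that decay exponentially away from the ends. On the whole line,

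$$\iota_\tau=\sum_j\iint\Big\{\tfrac12\Lambda_{0j}\mathcal K(t,t')^2+h_j(t)h_0(t')\mathcal K(t,t')\Big\}\nu_0(dt)\,\nu_j(dt').$$

For $\tau=0$, we have $\Lambda=A$ and $\mathcal K=-|j|/2$ at the sampling points. This gives $\iota_0=-1/4$.

Let $\tau=1$. The matrix $(I-A/6)^{-1}$ is convolution with $a_j=\sqrt3(\sqrt3-2)^{|j|}$, and $\Lambda_{0j}=6(a_j-\delta_{0j})$. The function $\sum_jV_jh_j$ minimizes the Dirichlet integral given its cell means, so it is the quadratic spline with those means. In the centred coordinate $y$ of cell $i$, it equals

$$V_i+\tfrac y2\big\{(a*V)_{i+1}-(a*V)_{i-1}\big\}-\tfrac12\big(y^2-\tfrac1{12}\big)(\Lambda V)_i.$$

The orthonormal Legendre coefficients of $h_j$ on cell $0$ are therefore

$$h_j^0=\delta_{0j},\qquad h_j^1=-\tfrac12\operatorname{sgn}(j)a_j,\qquad h_j^2=-\Lambda_{0j}/\sqrt{720}.$$

Each function $t\mapsto\nu_l(|t-\cdot|)$ is itself a quadratic spline. It follows that

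$$\mathcal K(t,t')=\sum_{k,l}h_k(t)h_l(t')\big(-\tfrac12|k-l|-\tfrac16\delta_{kl}\big).$$

Its Legendre coefficients on the product of cells $0$ and $j$ satisfy $\mathcal K_j^{lk}=\mathcal K_{-j}^{kl}$ and

$$\mathcal K_j^{00}=-\frac{|j|}2-\frac{\delta_{0j}}6,\quad\mathcal K_j^{10}=\frac{\operatorname{sgn}j}{\sqrt{48}},\quad\mathcal K_j^{11}=\frac{3\delta_{0j}-a_j}{24},\quad\mathcal K_j^{k2}=-\frac{h_j^k}{\sqrt{720}}.$$

Put $x_1=\sqrt3-1$ and $x_2=3\sqrt3-5=x_1^3/2$. Summing over $j\ne0$ gives $\sum a_j=-x_1$, $\sum j^2a_j=-1/3$ and $\sum a_j^3=-x_2$. We obtain the following table, where each off-diagonal column includes both orders of the indices.

| $kl$ | $00$ | $10$ | $20$ | $11$ | $21$ | $22$ |
|---|---|---|---|---|---|---|
| $\sum_j\Lambda_{0j}(\mathcal K_j^{kl})^2$ | $\frac{x_1}6-\frac12$ | $-\frac{x_1}4$ | $\frac{x_1}{60}$ | $\frac{5x_2}{96}$ | $-\frac{x_2}{240}$ | $\frac{x_2}{2400}$ |
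| $\sum_jh_j^kh_{-j}^l\mathcal K_j^{kl}$ | $-\frac16$ | $0$ | $\frac{x_1}{60}$ | $-\frac{x_2}{96}$ | $-\frac{x_2}{240}$ | $\frac{x_2}{2400}$ |

Half the sum of the first row, plus the sum of the second, is

$$\iota_1=-\frac5{12}-\frac{x_1}{60}+\frac{x_2}{100}=\frac{\sqrt3}{75}-\frac9{20}.\qquad∎$$

**The proof of Theorem 3.2.** The claim is trivial along subsequences on which $\Delta K^{5/2}\to0$. So assume that $\Delta K^{5/2}$ is bounded away from zero. Then $n\Delta^2\ge n^c$, because $s>2$. Put

$$M=\lfloor\min(K,\ell\Delta^{-2/5})\rfloor,\qquad\omega=\varepsilon M\to0,\qquad\omega_k=2\pi k\varepsilon\quad(M<k\le2M).$$

*The prior.* For $\xi\in\mathbb R^M$ and a small constant $c_1=c_1(s,C_0)$, let

$$\Gamma_\xi(x)=x+c_1\sqrt{2/n}\sum_k\xi_k\,\omega_k^{-1}\sin(\omega_kx),\qquad f=p=\Gamma_\xi'.$$

For every $\xi$ for which $f>0$, the process $B$ is Brownian motion with a uniform start.

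Put $\varkappa=\ell\omega^{-1}\sqrt{M/n}$. Let $\mathcal A$ be the set where $|\xi|^2\le2M$ and $\|\Gamma_\xi-\mathrm{id}\|_\infty\le\varkappa$. Its standard Gaussian probability tends to one. Take the prior with density proportional to

$$e^{-|\xi|^2/2}\,\Upsilon(\xi)^2,\qquad\Upsilon=(1-\operatorname{dist}(\xi,\mathcal A))_+.$$

Then $E|\nabla\log\Upsilon^2|^2\to0$ under this prior.

On its support, $\|\Gamma_\xi-\mathrm{id}\|_\infty\le2\varkappa$. Bernstein's inequality for trigonometric polynomials gives $\|f-1\|_\infty\le C\omega\varkappa$. In the original units, $f-1$ has $C^2$ norm $O(\ell M^{5/2}/\sqrt n)=o(1)$ and $H^s$ norm at most $Cc_1$. So the prior is supported on regular elements of $\Theta$.

*The score.* Fix $\tau\in\{0,1\}$, and let $L_\xi$ be the density of $Z$. Put $u^k=\partial_{\xi_k}Z$, with $B$ held fixed. Integration by parts gives

$$\partial_{\xi_k}\log L_\xi=E[\nabla^*u^k\mid Z].$$

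Each $u_i^k$ is an average of values of $-c_1\sqrt{2/n}\,\omega_k^{-1}\sigma(x)\sin(\omega_kx)$, at $x=\zeta_i$ and $x=X_t$. By Lemma 4.3, up to an error negligible in $L^2$,

$$\partial_{\xi_k}\log L_\xi=\frac1{\omega\sqrt n}\sum_iG_{k,i}(Z;\xi),$$

where $G_{k,\cdot}\in\mathcal O_0$ along the segment from $0$ to $\xi$, uniformly in $k$.

Let $\mathcal S_k(z)$ be this expression at $\xi=0$. There it is the exact score, since $H$ does not depend on $\beta$. Translation invariance makes the matrix $\mathcal I=E_0\mathcal S\mathcal S^\top$ diagonal. The cutoff in (4.3) changes it negligibly, so Lemma 4.8 gives

$$\mathcal I_{kk}=c_1^2\big(2+\iota_\tau\omega_k^2+o(\omega^2)\big).\tag{4.15}$$

Along the segment, $\eta_0\le C\omega\varkappa$. Apply rule (c) and Lemma 4.5, with $w=1/\varepsilon$, to $G_{k,i}(Z;\xi)-G_{k,i}(Z;0)$. Bounding the end terms directly, we obtain

$$\sum_k\operatorname{Var}_\xi\big(\partial_{\xi_k}\log L_\xi-\mathcal S_k\big)\le\frac{\ell^CM\varkappa^2}{\varepsilon^2}+o(1)\le\frac{\ell^C}{n\Delta^2}+o(1)\to0.$$

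To compute $E_\xi\mathcal S_k$, couple all parameters through the same $B$. Coordinatewise, $Z-V=O(\varkappa)$ and

$$Z=V+\sum_l\xi_l\,u^l|_{\xi=0}+O(\varkappa^2).$$

Also $E_0\mathcal S_k=0$ and $E_0[u^l\cdot\nabla\mathcal S_k]=\mathcal I_{kl}$. Taylor's formula and (4.6) give

$$|E_\xi\mathcal S-\mathcal I\xi|^2\le\frac{CMn\varkappa^4}{\omega^2}=\frac{C\ell^4}{n\Delta^3M^3}\to0.$$

The true score has mean zero. Hence, uniformly on the support of the prior,

$$E_\xi\big|\nabla_\xi\log L_\xi-\mathcal S+\mathcal I\xi\big|^2\to0.\tag{4.16}$$

*The posterior.* Let $\Sigma=(I+\mathcal I)^{-1}\le I$. By (4.16) and the choice of prior, the expected relative Fisher information of the posterior with respect to $N(\Sigma\mathcal S,\Sigma)$ tends to zero.

For a Gaussian reference law with covariance at most $I$, relative entropy is at most half the relative Fisher information [21]. By Pinsker's inequality, the expected total variation distance between these two laws tends to zero.

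Among balls of a given radius, a Gaussian law gives the largest mass to the one centred at its mean [22]. Therefore, uniformly in $r$,

$$\sup_{\hat\xi}P(|\hat\xi-\xi|^2\le r)=P\Big(\sum_k\frac{N_k^2}{1+\mathcal I_{kk}}\le r\Big)+o(1),$$

where the $N_k$ are independent standard normal variables and the supremum includes randomized estimators.

For both values of $\tau$, the sum is asymptotically normal with standard deviation of order $\sqrt M$. By (4.15) and $\iota_1<\iota_0$, its mean for $\tau=1$ exceeds its mean for $\tau=0$ by at least $cM\omega^2=c\Delta M^3$.

Choose $r$ midway between the two means. The optimal success probability with the direct sample then exceeds that with the integrated sample by at least $2\Phi(c\Delta M^{5/2})-1-o(1)$. This difference is at most $\delta_n(Y,X)+o(1)$. Since $\Delta M^{5/2}\sim\min(\Delta K^{5/2},\ell^{5/2})$, the theorem follows. ∎

## 5. Conclusions

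For reversible periodic diffusions of smoothness $s>2$, sampled at a step $n^{-4/5}\le\Delta\le n^{-\gamma}$, the integrated and direct samples are asymptotically equivalent exactly when $n\Delta^{(4s+2)/5}\to0$. In that range, inference on the transition density, or on any other feature of the model, reduces to inference from a directly observed diffusion. Beyond it, no processing of the integrated sample can reproduce the direct one.

The map $\Psi_n$ is a theoretical construction, and we make no claim that it can be computed efficiently. The proofs do not cover nonperiodic coefficients, smoothness $s\le2$, or steps outside Assumption 3.
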